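# Monomial E-Determinants of Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The E-determinant of a triangular tensor is a monomial in its diagonal entries. We determine all linear spaces of complex symmetric tensors of order $m\ge 3$ and dimension $n$ on which the E-determinant is a nonzero monomial in suitable linear coordinates. They are exactly the *toric* spaces, which are swept out by rescaling the variables of one nonsingular form. Their dimension is at most $n$, and those of dimension $n$ come from the invertible polynomials of singularity theory. In particular, we classify the pencils of complex hypersurfaces of degree at least three with exactly two singular members. For $m\ge5$ we prove more: a linear space whose nonsingular members form a nonempty set of mutually congruent tensors lies in a toric space. This fails for $m=3$ and $m=4$. As an application, a symmetric tensor of order at least five with at most two distinct eigenvalues is diagonal.

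**Key words:** Symmetric tensor, determinant, eigenvalue, isotrivial pencil, invertible polynomial

## 1 Introduction

The eigenvalue theory of tensors goes back to Qi [13] and Lim [10]. Hu, Huang, Ling and Qi [8] based it on the *E-determinant* $\mathrm{Edet}(\mathcal T)$, the resultant of the system $\mathcal T\mathbf x^{m-1}=\mathbf 0$. For a triangular tensor of order $m$ and dimension $n$ they found
$$\mathrm{Edet}(\mathcal T)=\prod_{i=1}^n (t_{i\ldots i})^{(m-1)^{n-1}} .$$
A symmetric triangular tensor is diagonal, so this formula says little about symmetric tensors. Yet it has other symmetric analogues. Identify a symmetric tensor $\mathcal T$ with the form $f=\mathcal T\mathbf x^m$. For $n=2$, the E-determinant of $t_1x_1^{m-1}x_2+t_2x_2^m$ is a nonzero multiple of $t_1^mt_2^{m-2}$. This paper answers the following question: *on which linear spaces of symmetric tensors is the E-determinant a monomial?*

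A form $f$ is *nonsingular* if $\mathrm{Edet}(f)\ne0$, that is, if $\nabla f$ vanishes only at the origin. The forms $f$ and $(f\circ A)(\mathbf x):=f(A\mathbf x)$, with $A$ invertible, are *congruent*.

**Definition 1.1.** Let $\mathbb V$ be a linear space of forms of degree $m$ that contains a nonsingular form.

- (i) $\mathbb V$ is *monomial* if it has a basis $h_1,\ldots,h_k$ such that $\mathrm{Edet}(\sum_j t_jh_j)=c\prod_j t_j^{\mu_j}$ with $c\neq0$ and integers $\mu_j\ge0$.
- (ii) $\mathbb V$ is *toric* if, after a linear change of variables, it has a basis $h_1,\ldots,h_k$ for which there are $\mathbf w_1,\ldots,\mathbf w_k\in\mathbb Q^n$ with $\mathbf w_i^T\alpha=\delta_{ij}$ whenever $\mathbf x^\alpha$ occurs in $h_j$.
- (iii) $\mathbb V$ is *isotrivial* if all its nonsingular members are congruent.

In a toric space the coefficients $t_j$ can be changed by rescaling the variables, so it is monomial and isotrivial. Our main results are two converses:

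- For $m\geq3$, every monomial space is toric (Theorem 5.2).
- For $m\ge5$, every isotrivial space lies in a toric space (Theorem 7.2).

Neither bound on $m$ can be lowered.

Several earlier results are close to these. Motzkin and Taussky [12] studied matrix pencils whose characteristic polynomial splits into linear factors. Galuppi, Gesmundo, Turatti and Venturello [4] showed that a pencil with a nonsingular member cannot have only one singular member when $n=2$, $m\ge3$, and when $m=n=3$. Beauville [1] and Viehweg and Zuo [14] proved, for curves and for large classes of projective manifolds, that a family over the projective line with at most two singular fibres is isotrivial. These theorems do not say which isotrivial families are linear pencils, and that is the main issue here. The nonsingular forms that share a Jacobian ideal are known to come from direct sums, see Wang [16], and they give special toric spaces. The nonsingular sums of $n$ monomials, called *invertible polynomials*, appear in the work of Berglund and Hübsch [2] and were classified by Kreuzer and Skarke [9]. We know of no earlier classification of monomial or isotrivial spaces in arbitrary dimension.

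We proceed as follows.

Section 2 collects properties of nonsingular forms. In Section 3 we compute the E-determinant on a toric space and list the toric spaces of the largest dimension.

In Section 4 we attach a differential equation to an isotrivial pencil. We show that it has only simple poles, and we bound the eigenvalues of its residues. Monomial spaces are then classified in Section 5, and Section 6 applies the result to tensors with two eigenvalues.

Isotrivial spaces are classified for $m\ge5$ in Section 7. Section 8 lists some questions.

Unless stated otherwise, $m\ge3$, $n\ge2$, and scalars are complex. We write $\mathbb S$ for the space of forms of degree $m$ in $n$ variables, $E$ for the identity matrix, and $\mathcal E$ for the identity tensor, whose form is $\sum_i x_i^m$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or a fixed norm on $\mathbb S$.

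## 2 Basic Properties of Nonsingular Forms

Since $\nabla(f\circ A)(\mathbf x)=A^T\nabla f(A\mathbf x)$, the composition formulae in [8, Section 4] give
$$\mathrm{Edet}(f\circ A)=\mathrm{Det}(A)^{m(m-1)^{n-1}}\mathrm{Edet}(f).\tag{2.1}$$
For a matrix $X$, define an operator $L_X$ on $\mathbb S$ by
$$(L_Xf)(\mathbf x):=\nabla f(\mathbf x)^TX\mathbf x .$$
Then $f\circ e^{tX}=e^{tL_X}f$ and $L_XL_Y-L_YL_X=L_{YX-XY}$. By Euler's identity, $L_{E/m}$ is the identity operator.

The first lemma is classical; see [11] for part (ii).

**Lemma 2.1.**

- (i) Let $q_1,\ldots,q_p$ be forms of degree $m-1$ in $p$ variables with no common nonzero root. If $\sum_i\ell_iq_i=0$ with linear forms $\ell_i$, then all $\ell_i$ are zero.
- (ii) If $f$ is nonsingular, then $X\mapsto L_Xf$ is injective and the group $\{A : f\circ A=f\}$ is finite.

**Proof.** The $q_i$ form a regular sequence. Their relations are therefore generated by the Koszul relations, whose coefficients have degree $m-1\ge2$. This proves (i). Applying (i) to the partial derivatives of $f$ gives the injectivity in (ii). So the algebraic group in (ii) has zero Lie algebra, and it is finite. □

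**Lemma 2.2.** Let $f$ be nonsingular. There is a constant $C$ such that every invertible matrix $A$ satisfies
$$\|A\|^{m-1}\le C\,\|A^{-1}\|\,\|f\circ A\| .$$

**Proof.** By compactness of the sphere, $\|\nabla f(\mathbf z)\|\ge c\|\mathbf z\|^{m-1}$ for some $c>0$. Take a unit vector $\mathbf x$ with $\|A\mathbf x\|=\|A\|$, and use $\nabla f(A\mathbf x)=(A^{-1})^T\nabla(f\circ A)(\mathbf x)$. □

The next proposition is false for quadratic forms.

**Proposition 2.1.** If $f$ is nonsingular and $L_N^2f=0$, then $N=0$.

**Proof.** Let $N_s$ be the semisimple part of $N$. Then $L_{N_s}$ is the semisimple part of $L_N$, so it annihilates $f$. By Lemma 2.1, $N_s=0$ and $N$ is nilpotent.

Hence $e^{tN}$ and $e^{-tN}$ are polynomials in $t$ of the same degree $a$, while $f\circ e^{tN}=f+tL_Nf$. Letting $t\to\infty$ in Lemma 2.2 gives $(m-1)a\le a+1$. Thus $a\le1$ and $e^{tN}=E+tN$.

Since $m-1\ge2$, the coefficient of $t^{m-1}$ in $f(\mathbf x+tN\mathbf x)$ vanishes. This means that
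$$\sum_{i=1}^n x_iq_i=0,\qquad q_i:=(\partial_if)(N\mathbf x).$$
Suppose that $N$ has rank $p\ge1$. Choose coordinates in which its kernel is $\{x_1=\cdots=x_p=0\}$. The $q_i$ then depend only on $x_1,\ldots,x_p$, so $q_i=0$ for $i>p$ and $\sum_{i\le p}x_iq_i=0$. As $f$ is nonsingular, $q_1,\ldots,q_p$ have no common nonzero root in $\mathbb C^p$. This contradicts Lemma 2.1 (i). □

## 3 Toric Spaces

It is convenient to describe toric spaces without choosing coordinates.

**Definition 3.1.** A *toric decomposition* of a nonsingular form $g$ is an expression $g=h_1+\cdots+h_k$, with nonzero $h_j\in\mathbb S$, for which there are matrices $R_1,\ldots,R_k$ satisfying
$$L_{R_i}h_j=\delta_{ij}h_j,\qquad i,j=1,\ldots,k.\tag{3.1}$$

**Proposition 3.1.** The toric spaces are exactly the spans of the terms of toric decompositions. For a toric decomposition, the $R_i$ are simultaneously diagonalizable, $k\le n$, and
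$$\mathrm{Edet}\Big(\sum_jt_jh_j\Big)=\mathrm{Edet}(g)\prod_jt_j^{\mu_j},\qquad \mu_j=m(m-1)^{n-1}\,\mathrm{Tr}(R_j)>0.\tag{3.2}$$
In particular, a toric space is monomial and isotrivial.

**Proof.** Relations (3.1) imply that
$$\sum_jt_jh_j=g\circ\exp\Big(\sum_j(\log t_j)R_j\Big)\qquad\text{if all } t_j\ne0 .\tag{3.3}$$
In a toric space, (3.1) holds with $R_i=\mathrm{Diag}(\mathbf w_i)$. A general member is nonsingular, so $\sum_jh_j$ is nonsingular by (3.3).

Conversely, take a toric decomposition. The commutator of $R_i$ and $R_j$ annihilates $g$, so it is zero by Lemma 2.1. The matrix $\exp(2\pi\sqrt{-1}R_i)$ fixes $g$ and hence has finite order. So $R_i$ is diagonalizable with rational eigenvalues. The $h_j$ are linearly independent by (3.1). Diagonalizing the $R_i$ simultaneously shows that the span of the $h_j$ is toric. Since $L_{R_i}g=h_i$, these diagonal matrices are linearly independent, and $k\le n$.

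The formula in (3.2) follows from (2.1) and (3.3). The nonzero matrix $R_j$ annihilates $g-h_j$. By Lemma 2.1 that form is singular, so $\mu_j>0$. Finally, (3.2) and (3.3) show that every nonsingular member is congruent to $g$. □

The case $k=n$ leads to the list of Kreuzer and Skarke [9]. In our homogeneous setting the proof is short.

**Theorem 3.1.** Up to a linear change of variables, the toric spaces of dimension $n$ are exactly the spans of
$$h_i=x_i^{m-1}x_{\pi(i)},\qquad i=1,\ldots,n,$$
where $\pi$ is a map of $\{1,\ldots,n\}$ to itself that is injective on the indices which it does not fix.

**Proof.** If $k=n$, the $\mathbf w_i$ form a basis. So every $h_j$ is a multiple of a monomial, and we scale it to be a monomial. The form $g=\sum_jh_j$ is nonsingular at the $i$-th coordinate vector, so it contains a monomial $x_i^{m-1}x_{\pi(i)}$. As $m\ge3$, these $n$ monomials are distinct, and they are all of the $h_j$.

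Suppose that $\pi(i)=\pi(l)=j$ with $i,l,j$ distinct. On the coordinate plane of $x_i$ and $x_l$, the only nonzero partial derivative of $g$ is $\partial_jg=x_i^{m-1}+x_l^{m-1}$. It has a nonzero root, a contradiction.

Conversely, let $\pi$ be as stated, and let $M$ be the matrix whose $i$-th row is the exponent vector of $h_i$. It is strictly diagonally dominant, hence invertible, and we take the columns of $M^{-1}$ as the $\mathbf w_i$. It remains to see that $g=\sum_ih_i$ is nonsingular. If $\nabla g(\mathbf x)=\mathbf 0$, the equations $x_l\partial_lg=0$ and the invertibility of $M$ give $h_i(\mathbf x)=0$ for all $i$. If some $x_i\ne0$, then $j=\pi(i)$ satisfies $x_j=0$. Hence $\partial_jg(\mathbf x)=x_i^{m-1}\neq0$, which is impossible. □

Thus $g$ is a sum, in disjoint sets of variables, of *chains* $x_1^{m-1}x_2+\cdots+x_{p-1}^{m-1}x_p+x_p^m$ and *loops* $x_1^{m-1}x_2+\cdots+x_p^{m-1}x_1$. The diagonal tensors correspond to the identity map $\pi$.

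## 4 The Differential Equation of a Pencil

Fix a nonsingular form $g$ and a form $u\in\mathbb S$, and put
$$f_\lambda:=\lambda g-u .$$
Let $\lambda_1,\ldots,\lambda_r$ be the distinct roots of $\mathrm{Edet}(f_\lambda)$; note that $r\geq 1$. We call them the *eigenvalues of $u$ relative to $g$*. When $g$ is the form of $\mathcal E$, they are the usual eigenvalues.

**Assumption 4.1.** For all but finitely many $\lambda$, there is a matrix $X$ with $L_Xf_\lambda=g$.

We use two published results from Hodge theory.

- (a) Let $F$ be a nonsingular form of degree $m$ in $\nu$ variables, and let $\mathbb J$ be the quotient of the polynomial ring by the partial derivatives of $F$. For $1\le k\le\nu-1$, the primitive Hodge piece $H^{\nu-1-k,k-1}$ of the hypersurface $F=0$ is isomorphic to the graded piece $\mathbb J_{km-\nu}$. Under these isomorphisms, the differential of the period map in a direction $q$ is multiplication by $q$, up to nonzero constants. See [5], [3] and [15, Chapter 6].
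- (b) Every horizontal holomorphic map from $\mathbb C$ to a period domain is constant. This follows from the curvature bound in [6, Section 9] and the Ahlfors–Schwarz lemma; see also [7].

**Lemma 4.1.** Assumption 4.1 holds if the span of $g$ and $u$ is isotrivial. It also holds if $r\le2$.

**Proof.** In the first case, the curve $\lambda\mapsto f_\lambda$ stays in one congruence orbit away from the eigenvalues. Its velocity $g$ therefore lies in the tangent space $\{L_Xf_\lambda\}$ of that orbit.

Let $r\le2$. Choose $\alpha\ne\beta$ such that $\{\alpha,\beta\}$ contains the eigenvalues. Then $f_\alpha+e^zf_\beta$ is nonsingular for every $z\in\mathbb C$. Take $\nu=km\geq n$ with $k\ge2$, and add new variables to obtain
$$F_z:=f_\alpha+e^zf_\beta+y_1^m+\cdots+y_{\nu-n}^m .$$
The hypersurfaces $F_z=0$ are smooth, and their period map is constant by (b). By (a), multiplication by $f_\beta$ from $\mathbb J_0=\mathbb C$ to $\mathbb J_m$ is zero. So $f_\beta$ lies in the Jacobian ideal of $F_z$. Setting $\mathbf y=\mathbf 0$ shows that $f_\beta\in\{L_Xf_\lambda\}$ for every $\lambda\ne\alpha,\beta$. This space also contains $f_\lambda$, and hence it contains $g$. □

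Suppose that Assumption 4.1 holds. Away from the eigenvalues, the linear system $L_Xf_\lambda=g$ for $X$ has full column rank by Lemma 2.1. By continuity it is solvable at all these points. Its unique solution $D(\lambda)$ is rational in $\lambda$, with no finite poles outside the eigenvalues:
$$L_{D(\lambda)}f_\lambda=g .\tag{4.1}$$

Fix a point $\lambda_0$ that is not an eigenvalue, and write $f:=f_{\lambda_0}$. Let $A(\lambda)$ be the multivalued solution of
$$A'=AD,\qquad A(\lambda_0)=E,$$
and let $B:=A^{-1}$, so that $B'=-DB$. For any holomorphic family of forms $v_\lambda$,
$$(v_\lambda\circ B)'=(v_\lambda'-L_Dv_\lambda)\circ B .\tag{4.2}$$
By (4.1) and (4.2), $f_\lambda\circ B$ is constant. Hence
$$f_\lambda=f\circ A(\lambda).\tag{4.3}$$

For each $\lambda$ that is not an eigenvalue, only finitely many matrices satisfy (4.3). So the entries of $A$ and $B$ are algebraic functions of $\lambda$. Continuation along a loop replaces $A$ by $GA$, where $G$ is a constant matrix with $f\circ G=f$. These matrices $G$ form a finite group $\mathbb G$, the *monodromy group*.

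**Proposition 4.1.** Suppose that Assumption 4.1 holds.

- (i) There are matrices $R_1,\ldots,R_r$ such that
$$D(\lambda)=\sum_{j=1}^r\frac{R_j}{\lambda-\lambda_j},\qquad \sum_{j=1}^rR_j=\frac Em,\qquad L_{R_j}f_{\lambda_j}=0 .$$
- (ii) If $m\ge4$, each $R_j$ is diagonalizable, and its eigenvalues lie in the real interval
$$\Big[-\frac1{m(m-2)},\ \frac{m-1}{m(m-2)}\Big],$$
which has length $\frac1{m-2}$.

**Proof.** Fix $j$, put $s=\lambda-\lambda_j$, and choose a branch of $A$ near $s=0$. The Puiseux expansions, which may be differentiated term by term, have the form
$$A=s^{-a}(A_0+o(1)),\qquad B=s^{-b}(B_0+o(1)),\qquad A_0,B_0\ne0 .$$

Put $K:=A'B$. Differentiating (4.3) twice and using $f_\lambda''=0$ gives
$$g\circ B=L_Kf,\qquad L_{K'}f+L_K^2f=0 .\tag{4.4}$$
We claim that $K=O(|s|^{-1})$. Otherwise $K=s^{-p}(N+o(1))$ with $p>1$ and $N\ne0$. Then $K'=O(|s|^{-p-1})$ and $2p>p+1$. The leading term of the second equation in (4.4) gives $L_N^2f=0$, contrary to Proposition 2.1. This proves the claim.

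The form $f\circ A=f_\lambda$ is bounded near $s=0$. Since $f=f_\lambda+(\lambda_0-\lambda)g$, the claim and (4.4) give
$$f\circ B=f+(\lambda_0-\lambda)L_Kf=O(|s|^{-1}).$$
Apply Lemma 2.2 to $A$ and to $B$. We obtain $(m-1)a\le b$ and $(m-1)b\le a+1$, and therefore
$$a\le\frac1{m(m-2)},\qquad b\le\frac{m-1}{m(m-2)},\qquad a+b\le\frac1{m-2}.\tag{4.5}$$

(i) We have $sA'=-aA+o(|s|^{-a})$. Hence
$$sD=B\,(sA')=-aE+o(|s|^{-a-b})=o(|s|^{-1}).$$
As $D$ is rational, it has at most a simple pole at $\lambda_j$. Let $R_j$ be its residue. Taking residues in (4.1) gives $L_{R_j}f_{\lambda_j}=0$.

Finally, (4.1) can be written as $L_{\lambda D}(g-u/\lambda)=g$. Since $X\mapsto L_Xg$ is injective, $\lambda D\to E/m$ as $\lambda\to\infty$. This proves (i).

(ii) The row solutions of $\mathbf y'=\mathbf yD$ are $\mathbf y=\mathbf cA$, with $\mathbf c$ constant. The monodromy around $\lambda_j$ has finite order, so the solution space is the direct sum of its eigenspaces. A nonzero solution in an eigenspace has the form $\mathbf y=s^w\mathbf q(s)$, where $w\in\mathbb Q$, $\mathbf q$ is holomorphic at $0$, and $\mathbf q(0)\ne\mathbf 0$. The leading term of the differential equation gives
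$$\mathbf q(0)R_j=w\,\mathbf q(0).$$
From $\mathbf y=\mathbf cA$ we get $w\ge-a$, and from $\mathbf yB=\mathbf c\neq\mathbf 0$ we get $w\le b$.

The eigenspace determines $w$ modulo $1$, and $a+b<1$ by (4.5). So all nonzero solutions in one eigenspace have the same exponent $w$, and $\mathbf y\mapsto\mathbf q(0)$ is injective on that eigenspace. Different eigenspaces have different exponents. Thus $R_j$ has a basis of left eigenvectors with eigenvalues in $[-a,b]$, and (ii) follows from (4.5). □

## 5 Monomial Spaces

We begin with pencils.

**Theorem 5.1.** Let $g$ be nonsingular. Suppose that $u$ has $r\le2$ distinct eigenvalues $\lambda_j$ relative to $g$. Then there is a toric decomposition $g=\sum_{j=1}^rh_j$ with $u=\sum_{j=1}^r\lambda_jh_j$.

**Proof.** Proposition 4.1 applies by Lemma 4.1. If $r=1$, then $R_1=E/m$. So $f_{\lambda_1}=0$, and we take $h_1=g$.

If $r=2$, put
$$h_1:=\frac{f_{\lambda_2}}{\lambda_2-\lambda_1},\qquad h_2:=\frac{f_{\lambda_1}}{\lambda_1-\lambda_2}.$$
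Then $g=h_1+h_2$ and $u=\lambda_1h_1+\lambda_2h_2$. Both $h_j$ are singular while their sum is not, so both are nonzero. By Proposition 4.1, $L_{R_1}h_2=L_{R_2}h_1=0$, and $L_{R_1}+L_{R_2}$ is the identity. This gives (3.1). □

Together with (3.2), this has the following geometric meaning.

**Corollary 5.1.** A pencil of complex hypersurfaces of degree at least three with a smooth member has at least two singular members. It has exactly two if and only if it is toric.

We now pass to spaces of any dimension.

**Theorem 5.2.** Let $m\ge3$. A linear space of symmetric tensors is monomial if and only if it is toric. In that case its dimension is at most $n$, the spaces of dimension $n$ are those in Theorem 3.1, and the exponents are given by (3.2).

**Proof.** In view of Section 3, it suffices to show that the basis $h_1,\ldots,h_k$ of a monomial space satisfies (3.1).

First let $p$ and $q$ be forms such that $p+tq$ is nonsingular for all $t\ne0$. The eigenvalues of $q$ relative to $p+q$ lie in $\{0,1\}$. By Theorem 5.1, the matrix $X=\sum_j\lambda_jR_j$ of this pencil satisfies
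$$L_Xp=0,\qquad L_Xq=q .\tag{5.1}$$

For $\mathbf t\in(\mathbb C\setminus\{0\})^k$, the form $f_{\mathbf t}:=\sum_jt_jh_j$ is nonsingular. Let $\mathbb I\subseteq\{1,\ldots,k\}$, and apply (5.1) with $q=\sum_{j\in\mathbb I}t_jh_j$ and $p=f_{\mathbf t}-q$. We obtain a matrix $X_{\mathbb I}(\mathbf t)$ with
$$L_{X_{\mathbb I}(\mathbf t)}f_{\mathbf t}=\sum_{j\in\mathbb I}t_jh_j .$$
By Lemma 2.1 it is unique and holomorphic in $\mathbf t$. By (5.1) it does not change when the $t_j$ with $j\in\mathbb I$ are multiplied by a common nonzero factor.

Write $X_i:=X_{\{i\}}$. Then $X_i$ does not depend on $t_i$. For $i\ne j$, uniqueness gives $X_{\{i,j\}}=X_i+X_j$. The invariance of this sum under joint scaling of $t_i$ and $t_j$ yields
$$t_j\frac{\partial X_i}{\partial t_j}=-\,t_i\frac{\partial X_j}{\partial t_i}.$$
The left side is independent of $t_i$, and the right side is independent of $t_j$. So both equal a matrix $C$ that is independent of $t_i$ and $t_j$. Since $X_i$ is single-valued in $t_j$, integrating $\partial X_i/\partial t_j=C/t_j$ around a circle gives $C=0$.

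Hence every $X_i$ is a constant matrix $R_i$. Comparing coefficients in $L_{R_i}f_{\mathbf t}=t_ih_i$ gives (3.1). □

**Remark 5.1.** The theorem fails for $m=2$. For $n=2p$, consider the matrices $\begin{pmatrix}S&tE\\ tE&0\end{pmatrix}$ with $S$ symmetric. Their determinant is $(-1)^pt^{n}$. They form a monomial space of dimension $p(p+1)/2+1$, which exceeds $n$ when $p\geq3$.

## 6 An Application: Tensors with Two Eigenvalues

Every orthogonal projection is a symmetric matrix with at most two eigenvalues. In high order, only diagonal tensors have so few.

**Theorem 6.1.** Let $\mathcal T$ be a complex symmetric tensor of order $m\ge5$ with at most two distinct eigenvalues. Then $\mathcal T$ is diagonal.

**Proof.** Apply Theorem 5.1 with $g=\sum_ix_i^m$ and $u=\mathcal T\mathbf x^m$. If $r=1$, then $u=\lambda_1g$.

Let $r=2$ and write $R:=R_1=(r_{ij})$. Then $h_1=L_Rg=L_R^2g$, and
$$L_R^2g=m(m-1)\sum_ix_i^{m-2}(R\mathbf x)_i^2+L_{R^2}g .$$
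Every monomial of $L_Rg$ and of $L_{R^2}g$ is divisible by some $x_i^{m-1}$. For $i\neq j$, the monomial $x_i^{m-2}x_j^2$ is not of this kind. Since $m-2\ge3$, its coefficient in the displayed sum is $m(m-1)r_{ij}^2$. Thus $r_{ij}=0$. So $R$ is diagonal, and the forms $h_1$, $h_2$ and $u$ are diagonal too. □

**Remark 6.1.** For $m=3,4$ and $n=2$, the loop $x_1^{m-1}x_2+x_1x_2^{m-1}$ is congruent to $x_1^m+x_2^m$. The congruence takes $x_1^{m-1}x_2$ to a tensor with eigenvalues $0$ and $1$. This tensor is not diagonal, because a diagonal binary form with these eigenvalues is an $m$-th power. So the hypothesis $m\ge5$ is needed. For $m=3,4$, the tensors with two eigenvalues are still described by Theorem 5.1.

## 7 Isotrivial Spaces

In order at least five, an isotrivial pencil has a decomposition as in Theorem 5.1, whatever the number of its eigenvalues.

**Theorem 7.1.** Let $m\ge5$, let $g$ be nonsingular, and suppose that the span of $g$ and $u$ is isotrivial. Let $\lambda_1,\ldots,\lambda_r$ be the distinct eigenvalues of $u$ relative to $g$. Then there is a toric decomposition $g=\sum_{j=1}^rh_j$ with $u=\sum_{j=1}^r\lambda_jh_j$.

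**Proof.** We use the notation of Section 4 and put $\sigma:=1/(m-2)\le1/3$.

*Step 1: the forms $h_j$.* Fix $j$, and choose coordinates in which $R_j=\mathrm{Diag}(w_1,\ldots,w_n)$. Give $x_a$ the weight $w_a$. The forms of weight $\omega$ are then the eigenvectors of $L_{R_j}$ with eigenvalue $\omega$.

The operator $x_b\partial_a$ changes weights by $w_b-w_a$. So any matrix $X$ can be written as $X=\sum_\omega X_\omega$, where $L_{X_\omega}$ changes weights by $\omega$. By Proposition 4.1 (ii), only values $|\omega|\le\sigma$ occur.

The form $f_{\lambda_j}$ has weight zero. Write $D=R_j/s+D_0+O(s)$ with $s=\lambda-\lambda_j$. The constant term of (4.1) is
$$g-L_{R_j}g=L_{D_0}f_{\lambda_j}.$$
The right side has weights in $[-\sigma,\sigma]$. Therefore
$$g=h_j+g_j,\tag{7.1}$$
where $h_j$ is the component of $g$ of weight $1$, and $g_j$ has weights in $[-\sigma,\sigma]$.

*Step 2: the relations (3.1).* By construction $L_{R_j}h_j=h_j$. Let $i\ne j$, and put $X:=R_i$ and $c:=\lambda_i-\lambda_j$. Since $f_{\lambda_i}=f_{\lambda_j}+cg$ and $L_Xf_{\lambda_i}=0$, we have
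$$c\,L_Xh_j=-L_X(f_{\lambda_j}+cg_j).\tag{7.2}$$
All weights on the left are at least $1-\sigma$, and all weights on the right are at most $2\sigma$. If $m\ge6$, then $2\sigma<1-\sigma$, and so $L_Xh_j=0$.

Let $m=5$, so that $\sigma=1/3$ and $w_a\in[-1/15,\,4/15]$. It suffices to prove that $X_{1/3}=0$. Indeed, the weights on the right of (7.2) are then less than $2/3$, and again $L_Xh_j=0$.

Call a variable *upper* if its weight is $4/15$, and *lower* if its weight is $-1/15$. We may assume that both kinds exist, since otherwise $X_{1/3}=0$. Then
$$L_{X_{1/3}}=\sum_{a\ \text{lower}}\ell_a\,\partial_a,$$
where the $\ell_a$ are linear forms in the upper variables. The component of weight $4/3$ in (7.2) gives
$$\sum_{a\ \text{lower}}\ell_a\,\partial_ah_j=0 .\tag{7.3}$$

The form $h:=f_{\lambda_j}+h_j$ is nonsingular. To see this, note that by (7.1) and (4.3) it is the limit, as $s\to0^+$, of
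$$f_{\lambda_j+s}\circ s^{-R_j}=f\circ(As^{-R_j}).$$
Since $\mathrm{Det}(A)'/\mathrm{Det}(A)=\mathrm{Tr}(D)=\mathrm{Tr}(R_j)/s+O(1)$, the determinant of $As^{-R_j}$ has a nonzero limit. So $\mathrm{Edet}(h)\ne0$ by (2.1).

Every monomial of $h$ has weight $0$ or $1$. A product of four upper variables and one more variable has weight at least $1$, with equality only if the last variable is lower. A product of four lower variables and one more variable has weight at most $0$, with equality only if the last variable is upper.

Thus, on the coordinate subspace $\mathbb U$ of the upper variables, only the derivatives of $h$ with respect to lower variables can be nonzero. The same holds with the two kinds exchanged. Fewer than $p$ forms in $p$ variables always have a common nonzero root. As $h$ is nonsingular, there are therefore equally many upper and lower variables.

For lower $a$, the restrictions to $\mathbb U$ of $\partial_ah_j$ and of $\partial_ah$ agree. These restrictions satisfy the hypothesis of Lemma 2.1 (i). Restricting (7.3) to $\mathbb U$ shows that all $\ell_a$ vanish. Hence $X_{1/3}=0$.

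We have proved that $L_{R_i}h_j=\delta_{ij}h_j$ for all $i$ and $j$.

*Step 3: there is no remainder.* Put
$$v_\lambda:=f_\lambda-\sum_l(\lambda-\lambda_l)h_l .$$
By (4.1) and Step 2, $v_\lambda'=L_Dv_\lambda$. By (4.2), $v:=v_\lambda\circ B(\lambda)$ is constant. Since $v_\lambda$ is single-valued, $v\circ G=v$ for all $G\in\mathbb G$.

Let $\phi$ be a nonzero $\mathbb G$-invariant linear functional on $\mathbb S$. Define $\phi_\lambda(q):=\phi(q\circ B(\lambda))$ for $q\in\mathbb S$. This function of $\lambda$ is algebraic and single-valued, hence rational. By (4.2),
$$\phi_\lambda'=-\phi_\lambda\circ L_D .\tag{7.4}$$

Suppose that $\phi_\lambda$ has a pole of order $k$ at $\lambda_j$, with leading coefficient $\phi_j$. Then (7.4) gives $\phi_j\circ L_{R_j}=k\phi_j$. By Proposition 4.1 (ii), the eigenvalues of $L_{R_j}$ on $\mathbb S$ are at most $(m-1)/(m-2)<2$. So $k=1$. At infinity $\lambda L_D$ tends to the identity, and (7.4) shows that $\phi_\lambda=O(|\lambda|^{-1})$. Consequently,
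$$\phi_\lambda=\sum_j\frac{\phi_j}{\lambda-\lambda_j},\qquad \phi_j\circ L_{R_j}=\phi_j,$$
where some $\phi_j$ may be zero.

The functional $\phi_j$ annihilates every eigenvector of $L_{R_j}$ whose eigenvalue is not $1$. So $\phi_j(g)=\phi_j(h_j)$, and $\phi_j(h_l)=0$ for $l\ne j$. Letting $\lambda\to\infty$, we obtain
$$\phi(v)=\lim_{\lambda\to\infty}\phi_\lambda(v_\lambda)=\sum_j\phi_j\Big(g-\sum_lh_l\Big)=0 .$$
Any linear functional takes the same value on $v$ as its average over the finite group $\mathbb G$. Therefore $v=0$, and $v_\lambda=0$ for all $\lambda$.

This gives $g=\sum_jh_j$ and $u=\sum_j\lambda_jh_j$. The nonzero $h_j$ form a toric decomposition. By (3.2), the eigenvalues of $u$ are exactly the $\lambda_j$ with $h_j\ne0$. So no $h_j$ is zero. □

To pass from pencils to spaces, we use the theorem of Motzkin and Taussky [12]: if every linear combination of two complex matrices is diagonalizable, then the two matrices commute.

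**Theorem 7.2.** Let $m\ge5$, and let $\mathbb V$ be a linear space of symmetric tensors that contains a nonsingular tensor. Then $\mathbb V$ is isotrivial if and only if it lies in a toric space. In that case $\dim\mathbb V\le n$, and the E-determinant on $\mathbb V$ is a product of linear forms.

**Proof.** The "if" part and the last assertion follow from Proposition 3.1.

Let $\mathbb V$ be isotrivial, and fix a nonsingular $g\in\mathbb V$. For $u\in\mathbb V$, take the decomposition in Theorem 7.1 and put $X_u:=\sum_j\lambda_jR_j$. This matrix is diagonalizable by Proposition 3.1. It is the unique solution of $L_{X_u}g=u$, so it depends linearly on $u$. By the Motzkin–Taussky theorem, the matrices $X_u$ commute. Hence they are simultaneously diagonalizable.

We can therefore write $g=\sum_\chi g_\chi$, where $\chi$ runs over finitely many distinct linear functionals on $\mathbb V$, the $g_\chi$ are nonzero, and $L_{X_u}g_\chi=\chi(u)g_\chi$. Every $u\in\mathbb V$ equals $\sum_\chi\chi(u)g_\chi$, so $\mathbb V$ lies in the span of the $g_\chi$.

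Choose $u$ for which the numbers $\chi(u)$ are distinct. The corresponding forms $h_j$ satisfy $L_{X_u}h_j=\lambda_jh_j$. Thus both $\sum_jh_j$ and $\sum_\chi g_\chi$ decompose $g$ into eigenvectors of $L_{X_u}$ with distinct eigenvalues. The two decompositions coincide, so the span of the $g_\chi$ is toric. □

**Remark 7.1.** The hypothesis $m\ge5$ is needed already for $n=2$.

For $m=3$, all nonsingular binary cubics are congruent. So $\mathbb S$ itself is isotrivial, and its dimension is $4>n$.

For $m=4$, consider the pencil
$$a(x_1^4+4x_1x_2^3)+b(x_1^3x_2+x_2^4).$$
Its classical invariants are $I=0$ and $J=-a^3-b^3/16$. All nonsingular binary quartics with $I=0$ are congruent, so the pencil is isotrivial. The discriminant $I^3-27J^2$ shows that it has three singular members. A toric space of binary forms has dimension at most two, and a toric pencil has two singular members. So this pencil lies in no toric space.

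## 8 Final Remarks

For symmetric tensors of order at least three, a formula of triangular type for the E-determinant always comes from rescaling the variables. From order five on, rescaling also accounts for every linear family of congruent nonsingular tensors. We leave the following questions open.

- Suppose that $m\geq3$ and that the E-determinant on a space $\mathbb V$ of symmetric tensors is a nonzero product of linear forms, which may be linearly dependent. Is $\dim\mathbb V\le n$? Theorem 5.2 gives this when the distinct factors are independent, and Theorem 7.2 gives it when $m\ge5$ and $\mathbb V$ is isotrivial.
- What are the isotrivial spaces of orders three and four? Proposition 4.1 applies to them, but their residues need not commute.
- Which symmetric tensors have exactly three distinct eigenvalues? Lemma 4.1 no longer applies in this case.

## References

[1] A. Beauville, Le nombre minimum de fibres singulières d'une courbe stable sur $\mathbb P^1$, Astérisque 86 (1981), 97–108.

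[2] P. Berglund and T. Hübsch, A generalized construction of mirror manifolds, Nuclear Phys. B 393 (1993), 377–391.

[3] J. Carlson and P. Griffiths, Infinitesimal variations of Hodge structure and the global Torelli problem, in: Journées de Géométrie Algébrique d'Angers, Sijthoff & Noordhoff, 1980, 51–76.

[4] F. Galuppi, F. Gesmundo, E. T. Turatti and L. Venturello, Characteristic polynomials and eigenvalues of tensors, arXiv:2308.10957.

[5] P. Griffiths, On the periods of certain rational integrals I, II, Ann. of Math. 90 (1969), 460–541.

[6] P. Griffiths and W. Schmid, Locally homogeneous complex manifolds, Acta Math. 123 (1969), 253–302.

[7] J. Carlson, S. Müller-Stach and C. Peters, Period Mappings and Period Domains, Cambridge University Press, 2003, Chapter 13.

[8] S. Hu, Z.-H. Huang, C. Ling and L. Qi, E-determinants of tensors, arXiv:1109.0348; published as: On determinants and eigenvalue theory of tensors, J. Symbolic Comput. 50 (2013), 508–531.

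[9] M. Kreuzer and H. Skarke, On the classification of quasihomogeneous functions, Comm. Math. Phys. 150 (1992), 137–147.

[10] L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, Proc. IEEE CAMSAP (2005), 129–132.

[11] H. Matsumura and P. Monsky, On the automorphisms of hypersurfaces, J. Math. Kyoto Univ. 3 (1964), 347–361.

[12] T. S. Motzkin and O. Taussky, Pairs of matrices with property L, I and II, Trans. Amer. Math. Soc. 73 (1952), 108–114, and 80 (1955), 387–401.

[13] L. Qi, Eigenvalues of a real supersymmetric tensor, J. Symbolic Comput. 40 (2005), 1302–1324.

[14] E. Viehweg and K. Zuo, On the isotriviality of families of projective manifolds over curves, J. Algebraic Geom. 10 (2001), 781–799.

[15] C. Voisin, Hodge Theory and Complex Algebraic Geometry II, Cambridge University Press, 2003.

[16] Z. Wang, On homogeneous polynomials determined by their Jacobian ideal, Manuscripta Math. 146 (2015), 559–574.
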